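\documentclass[9pt,twocolumn,technote,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,bm,cite}

\newtheorem{remark}{Remark}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{assumption}{\bfseries Assumption}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{example}{\bfseries Example}
\newtheorem{proposition}{\bfseries Proposition}

\def\R{\mathbb{R}}\def\E{\mathcal{E}}\def\eps{\varepsilon}
\def\bnull{\bm{0}}\def\bone{\bm{1}}\def\tm{\tau_{\max}}
\def\x{\bm{x}}\def\y{\bm{y}}\def\z{\bm{z}}\def\w{\bm{w}}
\def\bv{\bm{v}}\def\bu{\bm{u}}\def\p{\bm{p}}\def\bb{\bm{b}}\def\bc{\bm{c}}
\def\f{\bm{f}}\def\g{\bm{g}}\def\h{\bm{h}}\def\F{\bm{F}}
\def\bphi{\bm{\varphi}}\def\bxi{\bm{\xi}}

\begin{document}

\title{Lyapunov stability of sub-homogeneous positive monotone systems is insensitive to bounded heterogeneous time-varying delays}
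\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global asymptotic stability of a sub-homogeneous positive monotone system is known to survive time-varying delays. We show that this insensitivity does not depend on attractivity. For every positive degree of sub-homogeneity, an equilibrium is Lyapunov stable for one choice of bounded heterogeneous time-varying delays if and only if it is stable for all of them, including zero. Under such delays, every bounded solution converges. Neither irreducibility nor isolation of the equilibria is assumed. Global semistability is also independent of bounded delays if the right-hand side is sub-homogeneous of degree at most one in the current and delayed states jointly, or if the set of equilibria is bounded or contains a positive vector. An example shows that some such condition is needed. In contrast, delays that grow to infinity, however slowly, can destroy Lyapunov stability. For global asymptotic stability, we determine exactly which delays are harmless to all systems of the class.
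\end{abstract}

\section{Introduction}\label{sec:intro}

Masses, populations and transmit powers cannot be negative, and their models are therefore \textit{positive systems}: they leave the non-negative orthant invariant. Many such models are also \textit{monotone}, meaning that larger initial data produce larger states~\cite{Smith:95}. When material or information travels between subsystems, the models contain delays, which are seldom constant or known. It is then valuable to know which properties can be read off the delay-free model. For positive linear systems, asymptotic stability is one of them~\cite{Haddad:04,Liu:10}.

A nonlinear counterpart holds for \textit{sub-homogeneous} positive monotone systems. Following the constant-delay result of~\cite{Vahid:14}, Feyzmahdavian, Charalambous and Johansson~\cite[Theorem~2]{FCJ:14} proved that their global asymptotic stability is unaffected by bounded heterogeneous time-varying delays. Devane and Lestas~\cite{Devane:16} removed sub-homogeneity for local asymptotic stability, and gave sufficient conditions for the global property. Feyzmahdavian, Besselink and Johansson~\cite{FBJ:18} admitted all continuous delays with $t-\tau(t)\to\infty$, locally for monotone systems and globally for sub-homogeneous ones.

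These results concern an equilibrium that attracts its neighbors. They do not cover models with a continuum of equilibria, such as those with a conserved quantity or a compartment in which material accumulates. There, the appropriate notions are \textit{Lyapunov stability} and \textit{semistability}~\cite{Bhat:03}. Are these also insensitive to delays? The methods of~\cite{FCJ:14,Devane:16,FBJ:18} trap the solutions in a box that is invariant for all delays. A stable equilibrium on the boundary of the orthant, however, need not have any invariant box as a neighborhood. Some components may then increase forever, driven by others that decay. Delays slow down this decay, and there is no stability margin to absorb the effect.

This paper answers the question affirmatively for bounded delays. For every positive degree of sub-homogeneity, we prove that all bounded solutions converge and that the Lyapunov stability of each equilibrium is independent of the delays. Global semistability is independent of the delays if the right-hand side is jointly sub-homogeneous of degree at most one, or if the set of equilibria is bounded or contains a positive vector. The case of a single equilibrium is~\cite[Theorem~2]{FCJ:14}. Our substitute for an invariant box is a reference trajectory whose logarithm has finite total upward variation. We also show that no class of delays defined by an unbounded growth rate preserves Lyapunov stability for all these systems. For global asymptotic stability, we replace the condition $t-\tau(t)\to\infty$ by one that is necessary as well as sufficient for the class.

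Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} describes the systems under study. The results, with examples and comparisons to earlier work, are in Section~\ref{sec:results}. Section~\ref{sec:conclusions} concludes, and the proofs are collected in the appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

Bold letters denote vectors, $\bone$ is the vector of ones, and $\R^n_+$ is the non-negative orthant. We write $\x\leq\y$ or $\x<\y$ when the inequality holds in every component, and call $\x$ \textit{positive} if $\x>\bnull$. The box $[\x,\y]$ consists of all $\z$ with $\x\leq\z\leq\y$. Maxima, minima, logarithms, and upper and lower limits of vectors are componentwise, and $\x\wedge\y=\min\{\x,\y\}$. We set $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$. The norm $\|\cdot\|$ is the maximum norm, and $|\mathcal{S}|$ is the Lebesgue measure of $\mathcal{S}\subseteq\R$.

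\subsection{Preliminaries}

We use the following three properties of vector fields. None of them requires differentiability.

\begin{definition}
A vector field $\f:\R^n_+\to\R^n$ is \textit{cooperative} if $\x\leq\y$ and $x_i=y_i$ imply $f_i(\x)\leq f_i(\y)$. It is \textit{order-preserving} if $\x\leq\y$ implies $\f(\x)\leq\f(\y)$.
\end{definition}

\begin{definition}
A vector field $\h:\R^n_+\to\R^n$ is \textit{sub-homogeneous of degree} $\alpha>0$ if $\h(\lambda\x)\leq\lambda^\alpha\h(\x)$ for all $\x\in\R^n_+$ and $\lambda\geq1$.
\end{definition}

Taking $\x=\bnull$ shows that such a field has $\h(\bnull)\geq\bnull$. Therefore,
\begin{align}
\h(\mu\x)\geq\mu^\alpha\h(\x),\qquad \x\in\R^n_+,\ 0\leq\mu\leq1.
\label{eq:down}
\end{align}

\section{Problem Statement}\label{sec:problem}

We study the system
\begin{align}
\begin{cases}
\dot x_i(t)=F_i\bigl(\x(t),\x^i(t)\bigr), & t\geq0,\\
x_i(t)=\varphi_i(t), & t\leq0,
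\end{cases}
\label{eq:sys}
\end{align}
for $i=1,\ldots,n$, where
\begin{align*}
\x^i(t)=\bigl(x_1(t-\tau^i_1(t)),\ldots,x_n(t-\tau^i_n(t))\bigr).
\end{align*}
The initial function $\bphi$ is bounded, continuous and non-negative. The delays $\tau^i_j:\R_+\to\R_+$ are measurable. They are called \textit{bounded} if $\tau^i_j(t)\leq\tm$ for some $\tm<\infty$ and all $i$, $j$ and $t$. The \textit{delay-free system} is
\begin{align}
\dot\x(t)=\h(\x(t)),\qquad \h(\x):=\F(\x,\x).
\label{eq:ode}
\end{align}
Both systems have the equilibrium set $\E=\{\x\in\R^n_+:\h(\x)=\bnull\}$. The following is assumed throughout.

\begin{assumption}\label{ass}
The map $\F:\R^n_+\times\R^n_+\to\R^n$ is locally Lipschitz, cooperative in its first argument and order-preserving in its second. The field $\h$ is sub-homogeneous of degree $\alpha>0$.
\end{assumption}

This includes the setting of~\cite{FCJ:14}, where $\F(\x,\y)=\f(\x)+\g(\y)$ and both $\f$ and $\g$ are continuously differentiable and sub-homogeneous.

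Solutions are continuous, locally absolutely continuous for $t\geq0$, and satisfy~\eqref{eq:sys} almost everywhere. Replacing ``$=$'' in the differential equation by ``$\leq$'' or ``$\geq$'' defines \textit{lower} and \textit{upper solutions}, which we take to be non-negative with bounded past. In particular, a constant $\w\in\R^n_+$ is a lower solution if $\h(\w)\geq\bnull$ and an upper solution if $\h(\w)\leq\bnull$. We need a version of the classical comparison principle~\cite[Theorem~5.1.1]{Smith:95}.

\begin{proposition}\label{prop:comp}
Let $\bu$ be a lower and $\z$ an upper solution on $[a,b]$. Let $a_0\in[-\infty,a]$ satisfy $t-\tau^i_j(t)\geq a_0$ for all $t\in[a,b]$, $i$ and $j$. If $\bu(t)\leq\z(t)$ for $a_0\leq t\leq a$, then $\bu\leq\z$ on $[a,b]$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:comp}.
\end{IEEEproof}

If $\F$ is extended to $\R^n\times\R^n$ as $\F(\x^+,\y^+)$, Picard iteration gives a unique maximal solution, which is defined for all $t\geq0$ if it is bounded. The proof of Proposition~\ref{prop:comp} applies to the extension, and comparison with $\bnull$ shows that~\eqref{eq:sys} is positive.

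\begin{definition}
An equilibrium $\x^\star$ is (Lyapunov) \textit{stable} if for each $\eps>0$ there is $\delta>0$ such that $\sup_{t\leq0}\|\bphi(t)-\x^\star\|\leq\delta$ implies $\sup_{t\geq0}\|\x(t)-\x^\star\|\leq\eps$. The system is \textit{globally semistable} if every equilibrium is stable and every solution converges to an equilibrium. It is \textit{globally asymptotically stable} if, in addition, $\E$ is a single point.
\end{definition}

Our aim is to decide when these properties pass from~\eqref{eq:ode} to~\eqref{eq:sys}, and back.

\section{Main Results}\label{sec:results}

\subsection{Convergence of Bounded Solutions}

We begin by showing that bounded delays cannot create a sustained bounded oscillation.

\begin{theorem}\label{thm:conv}
If the delays are bounded, then every bounded solution of~\eqref{eq:sys} converges to an equilibrium.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
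\end{IEEEproof}

\begin{remark}
For delay-free systems of degree one, convergence without irreducibility goes back to Jiang~\cite{Jiang:96}; see also~\cite{Deplano:23}. When $\alpha=1$ and the solution stays away from the boundary of the orthant, Theorem~\ref{thm:conv} is close to the theory of partially asynchronous non-expansive iterations~\cite{Tseng:90}. From that theory we borrow the observation that a component lying on a barrier must have been there all along. Theorem~\ref{thm:conv} also covers other degrees and solutions that approach the boundary. Semistability under bounded time-varying delays was studied in~\cite{Hui:10}, with applications to consensus networks.
\end{remark}

\subsection{Lyapunov Stability}

The central result of the paper requires nothing beyond Assumption~\ref{ass}.

\begin{theorem}\label{thm:stab}
For each $\x^\star\in\E$, the following are equivalent.
\begin{itemize}
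\item[(a)] $\x^\star$ is stable for the delay-free system~\eqref{eq:ode}.
\item[(b)] $\x^\star$ is stable for~\eqref{eq:sys} with some choice of bounded delays.
\item[(c)] $\x^\star$ is stable for~\eqref{eq:sys} with every choice of bounded delays, and $\delta$ depends on the delays only through $\tm$. Moreover, every solution starting sufficiently close to $\x^\star$ converges to an equilibrium.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:stab}.
\end{IEEEproof}

The theorem rests on the next lemma. It turns a bound on one solution, under one choice of delays, into almost the same bound under all delays of a given size.

\begin{lemma}\label{lem:transfer}
Let $\p\in\R^n_+$ satisfy $\h(\p)\geq\bnull$, and let $\bc>\p$. Suppose that, for some bounded delays, the solution $\x$ with $\bphi\equiv\bc$ satisfies $\x(t)\leq\bb$ for all $t\geq0$. Then, for every $\bar\tau\geq0$ and $\gamma\in(1,2)$, there is $\bv>\p$ with the following property. For any delays bounded by $\bar\tau$, every lower solution $\bu$ with $\bu(t)\leq\bv$ for $t\leq0$ satisfies $\bu(t)\leq\gamma^2\bb$ as long as it exists.
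\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:transfer}.
\end{IEEEproof}

\subsection{Global Semistability}

For a global statement, we must also control large initial data. Either of the following conditions is enough.
\begin{itemize}
\item[(H1)] $\alpha\leq1$, and $\F(\lambda\x,\lambda\y)\leq\lambda^\alpha\F(\x,\y)$ for all $\x,\y\in\R^n_+$ and $\lambda\geq1$.
\item[(H2)] $\E$ is bounded or contains a positive vector.
\end{itemize}

\begin{theorem}\label{thm:global}
Assume (H1) or (H2). Then the following are equivalent.
\begin{itemize}
\item[(a)] The delay-free system~\eqref{eq:ode} is globally semistable.
\item[(b)] System~\eqref{eq:sys} is globally semistable for some bounded delays.
\item[(c)] System~\eqref{eq:sys} is globally semistable for all bounded delays.
\end{itemize}
The same equivalence holds for the property that all solutions are bounded, and for the property that all solutions converge.
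\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:global}.
\end{IEEEproof}

\begin{remark}
If $\E$ is a single point, then (H2) holds and we recover~\cite[Theorem~2]{FCJ:14} for every $\alpha>0$. For the systems of~\cite{FCJ:14} with $\alpha\leq1$, condition (H1) is automatic, so no hypothesis on the equilibria is needed.
\end{remark}

\begin{example}\label{ex:mass}
Let $G(r,s)=s^2/(r+s)$ with $G(0,0)=0$, and consider
\begin{align*}
\dot x_1(t)&=G\bigl(x_1(t),x_2(t-\tau^1_2(t))\bigr),\\
\dot x_2(t)&=-G\bigl(x_1(t-\tau^2_1(t)),x_2(t)\bigr).
\end{align*}
This describes a conversion that is inhibited by its product. Assumption~\ref{ass} and (H1) hold with $\alpha=1$, and $\E=\{\x\in\R^2_+:x_2=0\}$. Without delays, $x_1+x_2$ is conserved and $x_2$ decreases to zero, so the system is globally semistable. Delays break the conservation law, yet Theorem~\ref{thm:global} gives global semistability for all bounded delays. Since $h_1(\bv)>0$ for every $\bv>\bnull$, no box with non-empty interior is invariant.
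\end{example}

The next example shows that (H1) and (H2) cannot both be dropped.

\begin{example}\label{ex:cubic}
The right-hand side of
\begin{align*}
\dot x_1(t)&=x_2(t)^3,\\
\dot x_2(t)&=x_1(t)^2\bigl(x_2(t-\tau)-x_2(t)\bigr)^+-x_2(t)^3
\end{align*}
satisfies Assumption~\ref{ass} and is jointly homogeneous of degree three. For $\tau=0$, the system is globally semistable, as in Example~\ref{ex:mass}. For $\tau=1$, put $u_1(t)=8(t+2)$ and $u_2(t)=2+2/(t+2)$ for $t\geq-1$. For $t\geq0$ we have $\dot u_1=8\leq u_2^3$ and
\begin{align*}
u_1(t)^2\bigl(u_2(t-1)-u_2(t)\bigr)-u_2(t)^3\geq128-27>\dot u_2(t).
\end{align*}
Thus $\bu$ is a lower solution, and the solution that equals $\bu$ on $[-1,0]$ is unbounded. All equilibria remain stable by Theorem~\ref{thm:stab}.
\end{example}

\subsection{Unbounded Delays}

Since asymptotic stability tolerates delays with $t-\tau(t)\to\infty$~\cite{FBJ:18}, one might expect Theorems~\ref{thm:stab} and~\ref{thm:global} to hold for delays that grow slowly enough. No rate of growth is slow enough.

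\begin{theorem}\label{thm:sharp}
Let $\tau$ be continuous, non-decreasing and unbounded, with $0\leq\tau(t)\leq t$. There is a planar system
\begin{align*}
\dot\x(t)=\f(\x(t))+\g\bigl(\x(t-\tau(t))\bigr)
\end{align*}
satisfying Assumption~\ref{ass}, with $\f$ and $\g$ sub-homogeneous of degree one, that is globally semistable without delay, but in which every solution with $\x(0)>\bnull$ is unbounded under the delay $\tau$. In particular, no equilibrium remains stable.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

Global asymptotic stability is far more robust. Call a delay $\tau$ \textit{fading} if, for every $M\in\R$,
\begin{align*}
\lim_{t\to\infty}\bigl|\{s\in[t,t+1]:s-\tau(s)\leq M\}\bigr|=0.
\end{align*}

\begin{theorem}\label{thm:gas}
If all delays $\tau^i_j$ are fading, then~\eqref{eq:sys} is globally asymptotically stable if and only if~\eqref{eq:ode} is. Conversely, if $\tau$ is not fading, then $\dot x(t)=-2x(t)+x(t-\tau(t))$ is not globally asymptotically stable, although its delay-free version is.
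\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gas}.
\end{IEEEproof}

\begin{remark}
Every delay with $t-\tau(t)\to\infty$ is fading, so Theorem~\ref{thm:gas} extends~\cite[Corollary~2]{FBJ:18} for positive degrees. The extension is strict. The delay equal to $t$ on the intervals $[k,k+1/k]$, $k=1,2,\ldots$, and to zero elsewhere, is fading, although the initial state is read at arbitrarily late times.
\end{remark}

\subsection{A Special Case: Positive Linear Systems}

Let $\F(\x,\y)=A\x+B\y$, where $A$ has non-negative off-diagonal entries and $B$ is non-negative. Then (H1) holds with $\alpha=1$. The origin of~\eqref{eq:ode} is stable exactly when $e^{(A+B)t}$ is bounded for $t\geq0$. In that case, all equilibria of~\eqref{eq:ode} are stable and all its solutions are bounded. Theorems~\ref{thm:conv}--\ref{thm:global} therefore give the following.

\begin{corollary}
For $\F(\x,\y)=A\x+B\y$ as above, the following are equivalent.
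\begin{itemize}
\item[(a)] $e^{(A+B)t}$ is bounded for $t\geq0$.
\item[(b)] The origin of~\eqref{eq:sys} is stable for some bounded delays.
\item[(c)] System~\eqref{eq:sys} is globally semistable for all bounded delays.
\end{itemize}
\end{corollary}

\begin{remark}
Asymptotic stability is characterized by the existence of $\bv>\bnull$ with $(A+B)\bv<\bnull$~\cite{Liu:10}. The non-strict version of this test is sufficient for (a) but not necessary, as the system $\dot x_1=x_2$, $\dot x_2=-x_2$ shows.
\end{remark}

\section{Conclusions and Future Directions}\label{sec:conclusions}

In a sub-homogeneous positive monotone system, bounded heterogeneous time-varying delays neither change which equilibria are stable nor prevent a bounded solution from converging. Under (H1) or (H2), they do not affect global semistability either. Delays of arbitrarily slow growth can destroy stability, whereas global asymptotic stability is preserved throughout the class precisely by the fading delays. Example~\ref{ex:cubic} is not of the additive form $\f(\x)+\g(\y)$. We do not know whether (H2) can be omitted when $\F$ has this form and $\f$ and $\g$ are both sub-homogeneous of a degree $\alpha>1$.

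\appendix

\subsection{Proof of Proposition~\ref{prop:comp}}\label{app:comp}

Let $L$ be a Lipschitz constant of $\F$ on a box containing all arguments involved, and let $e(t)=\max_{a\leq s\leq t}\|(\bu(s)-\z(s))^+\|$. If $u_i(t)>z_i(t)$, monotonicity gives $F_i(\z,\z^i)\geq F_i(\bu\wedge\z,\bu^i\wedge\z^i)$ at time $t$. Hence, at almost every such $t$,
\begin{align*}
\dot u_i-\dot z_i\leq F_i(\bu,\bu^i)-F_i(\bu\wedge\z,\bu^i\wedge\z^i)\leq Le(t).
\end{align*}
Thus $e(t)\leq L\int_a^te(s)\,ds$, and $e\equiv0$ by Gronwall's inequality.

The same argument applies to a cooperative ordinary differential equation on the open orthant whose right-hand side is continuous in $t$ and locally Lipschitz in the state, uniformly on compact time intervals.

\subsection{Technical Lemmas}\label{app:lemmas}

Let $L\geq1$ be a Lipschitz constant of $\F$ on $\mathcal{B}\times\mathcal{B}$, where $\mathcal{B}$ is a box in $\R^n_+$ with lower corner $\bnull$, and put $\kappa=(1-e^{-L})/L$. For $\z,\x,\y\in\mathcal{B}$ with $\x,\y\geq\z$, monotonicity allows us to lower $\y$ to $\z$, and all components of $\x$ except the $i$th to those of $\z$, without increasing $F_i$. Therefore,
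\begin{align}
F_i(\x,\y)\geq h_i(\z)-L(x_i-z_i).
\label{eq:onesided}
\end{align}
The reverse inequality holds if $\x,\y\leq\z$. Integration gives the first lemma.

\begin{lemma}\label{lem:scalar}
Let $\z\in\mathcal{B}$. Let $\x$ be an upper solution on $[r,s]$ such that $\x(t)$ and $\x^i(t)$ lie in $\mathcal{B}$ and are $\geq\z$ for all $t\in[r,s]$. Then
\begin{align*}
x_i(s)-z_i\geq e^{-L(s-r)}\bigl(x_i(r)-z_i\bigr)+\frac{1-e^{-L(s-r)}}{L}h_i(\z).
\end{align*}
The reverse inequality holds for a lower solution with $\x(t),\x^i(t)\leq\z$ on $[r,s]$.
\end{lemma}

For $r=s-1$, the two cases give $x_i(s)\geq z_i+\kappa h_i(\z)$ and $x_i(s)\leq z_i+\kappa h_i(\z)$, respectively. The second lemma adapts to delayed solutions a construction used for delay-free ones in~\cite{Dirr:15,Devane:16}.

\begin{lemma}\label{lem:min}
Let $\h(\p)\geq\bnull$ and $\bc>\p$, and let the delays be arbitrary. If the solution with $\bphi\equiv\bc$ satisfies $\x(T)<\bc$, then $\bv=\min_{[0,T]}\x$ satisfies $\p<\bv\leq\x(T)$ and $\h(\bv)\leq\bnull$.
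\end{lemma}
\begin{IEEEproof}
Comparison gives $\x\geq\p$, and Lemma~\ref{lem:scalar} with $\z=\p$ gives $\x>\p$. For each $i$, we have $x_i(s)=v_i$ for some $s\in(0,T]$. Lemma~\ref{lem:scalar} with $\z=\bv$ on $[0,s]$ then yields $h_i(\bv)\leq0$.
\end{IEEEproof}

The third lemma is a statement about curves. It is a one-sided relative of the finite-length theorem for self-contracted curves~\cite{Stepanov:17}. Step~iii) of its proof, and its combination with Ramsey's theorem, adapt an argument of Zolotov~\cite{Zolotov:18}. The lemma requires no lower bound on the curve, and its constant depends only on the dimension. We will need both features.

\begin{lemma}\label{lem:var}
For a continuously differentiable $\bxi:[0,T]\to\R^n$, define
\begin{align*}
D(s,t)&=\max_i\bigl(\xi_i(t)-\xi_i(s)\bigr)^+,\qquad d(t)=\max_i\dot\xi_i(t)^+,\\
W(a,b)&=\max_{a\leq s\leq t\leq b}D(s,t).
\end{align*}
Suppose that
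\begin{align}
t\mapsto D(t,t+q)\ \text{is non-increasing for every } q\geq0.
\label{eq:shift}
\end{align}
Then $d$ is non-increasing and $\int_0^Td(t)\,dt\leq K_nW(0,T)$, where $K_n$ depends only on $n$.
\end{lemma}

\begin{IEEEproof}
Dividing by $q$ in~\eqref{eq:shift} and letting $q\downarrow0$ shows that the continuous function $d$ is non-increasing. We may assume $d(0)>0$. The function $D$ obeys the triangle inequality. The function $W$ is monotone under inclusion of intervals, and $W(a,c)\leq W(a,b)+W(b,c)$ for $a\leq b\leq c$.

\textbf{Step i)} We first prove that
\begin{align}
(b-a)\,d(b)\leq2n\,W(a,b),\qquad 0\leq a<b\leq T.
\label{eq:weak}
\end{align}
Assume $d(b)>0$. For $0<\delta<d(b)$ and $t\in[a,b]$, let
\begin{align*}
\Psi(t)=\max_{0\leq q\leq b-t}\bigl(D(t,t+q)-\delta q\bigr).
\end{align*}
This function is Lipschitz, and it is non-increasing by~\eqref{eq:shift}. It is positive for $t<b$ because $d(t)>\delta$. Let $t\in(a,b)$ be a point of differentiability. There are $i$ and $s\in(t,b]$ such that the function $r\mapsto\xi_i(s)-\xi_i(r)-\delta(s-r)$ touches $\Psi$ from below at $r=t$. Hence $0\leq-\dot\Psi(t)=\dot\xi_i(t)-\delta$, and so
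\begin{align*}
-\dot\Psi(t)\geq\chi(t,\delta):=\min\{\dot\xi_j(t)-\delta:\dot\xi_j(t)\geq\delta\}.
\end{align*}
It follows that $\int_a^b\chi(t,\delta)\,dt\leq\Psi(a)\leq W(a,b)$.

For fixed $t$, the numbers $\dot\xi_j(t)$ cut $(0,d(b))$ into at most $n$ intervals, since the largest of them is at least $d(b)$. On each interval, $\chi(t,\cdot)$ is at least the distance to the right endpoint. By the Cauchy--Schwarz inequality, $\int_0^{d(b)}\chi(t,\delta)\,d\delta\geq d(b)^2/(2n)$. Fubini's theorem now gives~\eqref{eq:weak}.

Let $t_m$ be the first time at which $d=2^{-m}d(0)$, for those $m\geq0$ for which such a time exists. By~\eqref{eq:weak},
\begin{align*}
\int_{t_m}^{t_{m+1}}d(t)\,dt\leq4n\,W(t_m,t_{m+1}).
\end{align*}
If there is a last $t_m$, the integral from it to $T$ is likewise at most $4nW(0,T)$. Otherwise, $d$ vanishes beyond $\lim t_m$. It therefore suffices to bound the finite sums $\sum_{m<M}W(t_m,t_{m+1})$.

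\textbf{Step ii)} Put $\theta=1/7$. Call a subset of $\{t_m\}$ \textit{flat} if any three of its elements $r<s<t$ satisfy
\begin{align*}
W(r,t)<W(s,t)+\theta W(r,s).
\end{align*}
We claim that a flat set has at most $N$ elements, where $N\geq2$ depends only on $n$.

Let $p_0<p_1<\cdots$ be a finite flat set. Shift time so that $p_0=0$, and put $E_k=W(0,p_k)$. By~\eqref{eq:weak}, $E_k>0$ for $k\geq1$. We thin out the set twice, always keeping $p_0$. Keeping every $m$th point, for a suitable $m$ depending on $n$, ensures that
\begin{align}
d(p_{k+1})\leq\frac{\theta}{8n^2}\,d(p_k).
\label{eq:sparse}
\end{align}
By Ramsey's theorem for pairs, we can further ensure one of
\begin{itemize}
\item[(A)] $E_k\leq2E_j$ for all $1\leq j<k$;
\item[(B)] $E_k>2E_j$ for all $1\leq j<k$.
\end{itemize}
The remaining set is as large as we wish if the original set is large enough in terms of $n$.

Fix $j\geq1$ and $k\geq j+2$. Put $j'=k-1$ in case (A) and $j'=j$ in case (B). Let $q=q_{jk}$ be the length $t-s$ of a pair $(s,t)$ that attains $W(p_{j'},p_k)$, so that $q\leq p_k$. By~\eqref{eq:shift} and flatness, for $0\leq t\leq p_j$,
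\begin{align}
D(t,t+q)\geq W(p_{j'},p_k)\geq E_k-2\theta E_j>E_k/2.
\label{eq:rise}
\end{align}
In both cases, $d(q)\leq4n\,d(p_{k-1})$. Indeed, in case (A) we have $q\,d(p_{k-1})\geq W(p_{k-1},p_k)>E_k/2$, while $q\,d(q)\leq2nE_k$ by~\eqref{eq:weak}. In case (B), $D(0,q)>E_k/2>E_{k-1}$ forces $q>p_{k-1}$.

By~\eqref{eq:sparse}, it follows that $d(q)\leq\theta d(p_j)/(2n)$. Hence $q>p_j$, and~\eqref{eq:weak} gives $p_jd(q)\leq\theta E_j$. Since $D(q,t+q)\leq t\,d(q)$, the triangle inequality and~\eqref{eq:rise} yield
\begin{align}
D(t,q_{jk})\geq E_k-3\theta E_j>0,\qquad0\leq t\leq p_j.
\label{eq:peak}
\end{align}

Now use only positive even indices. Color each triple $i<j<k$ by a component that attains $D(q_{ij},q_{jk})$. As $q_{ij}\leq p_j$, the bound~\eqref{eq:peak} applies to this quantity. If the set is large enough, Ramsey's theorem for triples gives $l<i<j<k$ such that $(l,i,j)$ and $(i,j,k)$ have the same color $c$. Since $0\leq q_{li}<q_{jk}\leq p_k$,
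\begin{align*}
E_k&\geq\xi_c(q_{jk})-\xi_c(q_{li})=D(q_{li},q_{ij})+D(q_{ij},q_{jk})\\
&\geq(E_j-3\theta E_i)+(E_k-3\theta E_j)\geq E_k+E_j/7.
\end{align*}
This contradiction proves the claim.

\textbf{Step iii)} Scan the points $t_M,t_{M-1},\ldots,t_0$ in this order. We maintain a flat list $s_1>\cdots>s_r$ whose last entry is the point scanned most recently, starting with $s_1=t_M$. With $\Lambda=4N/\theta$, the list has the potential
\begin{align*}
\Phi=\sum_{b=2}^r\Lambda^{-b}\sum_{a<b}\bigl[W(s_b,s_a)-W(s_{b-1},s_a)\bigr].
\end{align*}
Each bracket lies in $[0,W(s_b,s_{b-1})]$, and $r\leq N$. Hence $0\leq\Phi\leq W(0,T)$.

Let $t$ be the next point. If the list remains flat when $t$ is appended, we append it. The new bracket with $a=r$ shows that $\Phi$ grows by at least $\Lambda^{-N}W(t,s_r)$. Otherwise, let $b$ be the least index such that, for some $a<b$,
\begin{align*}
W(t,s_a)\geq W(s_b,s_a)+\theta W(t,s_b).
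\end{align*}
We replace the list by $s_1,\ldots,s_{b-1},t$, which is flat by the minimality of $b$. No bracket at level $b$ decreases, and one grows by at least $\theta W(t,s_b)$. The deleted levels contributed at most
\begin{align*}
\sum_{c>b}N\Lambda^{-c}\,W(t,s_b)\leq\frac{\theta}{2}\Lambda^{-b}\,W(t,s_b).
\end{align*}
Since $W(t,s_b)\geq W(t,s_r)$, in either case $\Phi$ grows by at least $\frac{\theta}{2}\Lambda^{-N}W(t,s_r)$. Summing over the scan gives
\begin{align*}
\sum_{m<M}W(t_m,t_{m+1})\leq\frac{2\Lambda^N}{\theta}\,W(0,T),
\end{align*}
as required.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Let $\underline{\x}$ and $\overline{\x}$ be the lower and upper limits of the bounded solution $\x$. Fix $j$, and choose $t_k\to\infty$ with $x_j(t_k)\to\overline{x}_j$. Since $\x$ is Lipschitz on $\R_+$, we may assume that $\x(t_k+\cdot)$ converges locally uniformly on $\R$ to a function $\hat\x\geq\underline{\x}$.

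The inequalities of Lemma~\ref{lem:scalar} hold for $\hat\x$ whenever $\hat\x\geq\z$, respectively $\hat\x\leq\z$, on $[r-\tm,s]$. To see this, apply them to $\x(t_k+\cdot)$ with $(\z-\eps\bone)^+$, respectively $\z+\eps\bone$, and let $k\to\infty$ and then $\eps\downarrow0$.

Put $\w=\sup_{t\leq0}\hat\x(t)$. For $t\leq0$ we obtain $\hat\x(t)\leq\w+\kappa\h(\w)$, so $\h(\w)\geq\bnull$. By~\eqref{eq:down}, $\h(\mu\w)\geq\bnull$ for all $\mu\in[0,1]$. Let $\mu$ be the largest number in $[0,1]$ with $\mu\w\leq\underline{\x}$, and suppose that $\mu<1$.

There must be $i$ and $s\in[0,\tm]$ with $w_i>0$ and $\hat x_i(s)=\mu w_i$. Otherwise, for some $\mu'\in(\mu,1)$ and some large $k$, we would have $\x\geq\mu'\w$ on $[t_k,t_k+\tm]$. Proposition~\ref{prop:comp} would then give $\underline{\x}\geq\mu'\w$, contrary to the choice of $\mu$.

Since $\hat\x\geq\mu\w$ on $\R$, Lemma~\ref{lem:scalar} with $\z=\mu\w$ shows that $\hat x_i(r)\leq\mu w_i$ for all $r\leq s$. Thus $w_i\leq\mu w_i$, which is impossible. Hence $\mu=1$ and $\underline{x}_j\geq w_j\geq\overline{x}_j$.

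As $j$ was arbitrary, $\x(t)$ converges to some $\x^\star$. The right-hand side of~\eqref{eq:sys} then tends to $\h(\x^\star)$, which must vanish because $\x$ is bounded.

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

We construct a reference trajectory $\y$, bound it by the given solution $\x$, and then use it to bound $\bu$. Put
\begin{align*}
\y^0=\frac{\p+\bc}{2},\quad R=\|\bb\|,\quad\Gamma=\frac{2R}{\min_iy^0_i},\quad\beta=|\alpha-1|.
\end{align*}
Note that $\Gamma\geq2$. Take $L$ and $\kappa$ as in Appendix~\ref{app:lemmas}, for $\mathcal{B}=[\bnull,2\Gamma R\bone]$. Let $\tm$ bound the delays of $\x$, and put $\Delta=\tm+1$. Fix $\eps>0$ so small that
\begin{align}
\eps\Delta\max_{\z\in\mathcal{B}}\|\h(\z)\|&\leq\min_i(c_i-y^0_i),\label{eq:e1}\\
\eps\Delta\Gamma^\alpha&\leq2^{-\alpha}\kappa,\label{eq:e2}\\
\eps\Delta L\Gamma K_n\log\Gamma&\leq\log\gamma.\label{eq:e3}
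\end{align}

\textbf{Step i) The reference trajectory.} Let $\y(0)=\y^0$ and
\begin{align}
\dot y_i=\eps\Bigl(\frac{m_i(t)}{y_i}\Bigr)^{\beta}h_i(\y)^+-2\Bigl(\frac{y_i}{m_i(t)}\Bigr)^{\beta}h_i(\y)^-,
\label{eq:ref}
\end{align}
where $m_i(t)=\min_{[0,t]}y_i$. The running minimum is Lipschitz with respect to the supremum norm, so Picard iteration gives a continuously differentiable solution. Let $[0,T^\star)$ be the maximal interval on which it exists and satisfies $\p<\y<2\bb$.

Now regard the $m_i$ as given functions of time, and write~\eqref{eq:ref} as $\dot\y=\bm{G}(t,\y)$. The field $\bm{G}$ is cooperative on the open orthant. It is non-increasing in $t$, because each $m_i$ is. For $\lambda\geq1$ and $\z>\bnull$, we have
\begin{align*}
h_i(\lambda\z)^+\leq\lambda^\alpha h_i(\z)^+,\qquad h_i(\lambda\z)^-\geq\lambda^\alpha h_i(\z)^-.
\end{align*}
Since $\alpha-\beta\leq1\leq\alpha+\beta$, it follows that $\bm{G}(t,\lambda\z)\leq\lambda\bm{G}(t,\z)$. Thus, for $q\geq0$ and $\lambda\geq1$, the function $\y(\cdot+q)$ is a lower solution and $\lambda\y$ is an upper solution of this equation. By comparison, once $\y(t+q)\leq\lambda\y(t)$ holds, it continues to hold.

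In other words, $\bxi=\log\y$ satisfies~\eqref{eq:shift}. For $s\leq t$, this gives $D(s,t)\leq D(0,t-s)\leq\log\Gamma$. Hence $\y(t)\leq\Gamma\y(s)$ and $1\leq y_i/m_i\leq\Gamma$. By Lemma~\ref{lem:var}, the function $d=\max_i(\dot y_i/y_i)^+$ is non-increasing, and
\begin{align}
\int_0^{T^\star}d(t)\,dt\leq K_n\log\Gamma.
\label{eq:intd}
\end{align}
This bound does not depend on $\eps$. With $C_1=\Gamma^\beta/\eps$ and $C_2=2\Gamma^\beta$, equation~\eqref{eq:ref} also gives
\begin{align}
h_i(\y)\leq C_1d\,y_i,\qquad-C_2h_i(\y)^-\leq\dot y_i\leq\eps h_i(\y)^+.
\label{eq:refprop}
\end{align}
Finally, $h_i(\y)^-\leq L(y_i-p_i)$ by~\eqref{eq:onesided}, so
\begin{align}
\y(t)-\p\geq e^{-C_2Lt}(\y^0-\p).
\label{eq:reflow}
\end{align}

\textbf{Step ii) We show that $T^\star=\infty$ and $\y\leq\gamma\bb$.} Fix $T<T^\star$. For $t_k=k\Delta\leq T$, put $I_k=[t_k,t_{k+1}]\cap[0,T]$ and $\omega_k=\int_{I_k}d(t)\,dt$. Define
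\begin{align*}
\mu_0=1,\qquad\mu_{k+1}=\frac{\mu_k}{1+\eps\Delta L\Gamma\omega_{k+1}}.
\end{align*}
By~\eqref{eq:e3} and~\eqref{eq:intd}, $\mu_k\geq1/\gamma>1/2$. We claim that
\begin{align}
\x(t)\geq\mu_k\max_{I_k}\y,\qquad t\in[t_k-\tm,t_k].
\label{eq:ahead}
\end{align}
For $k=0$, this follows from~\eqref{eq:e1} and~\eqref{eq:refprop}. Assume it for some $k$ with $t_{k+1}\leq T$, and put $\z=\y(t_{k+1})$.

Let $\w(t)=\max_{[t,t_{k+1}]}\y$ for $t\in I_k$, and let $\w(t)=\w(t_k)$ for $t<t_k$. This function is Lipschitz and non-increasing. Almost everywhere on $I_k$, it satisfies
\begin{align}
\dot w_i\leq-2h_i(\w)^-.
\label{eq:w}
\end{align}
Indeed, if $w_i(t)>y_i(t)$, the maximum is attained at some $s>t$. There $\dot y_i(s)\geq0$, so $h_i(\w(t))\geq h_i(\y(s))\geq0$, and~\eqref{eq:w} holds. At almost every $t$ with $w_i(t)=y_i(t)$, we have $\dot y_i=\dot w_i\leq0$. Then~\eqref{eq:ref} gives $\dot w_i\leq-2h_i(\y)^-$, and~\eqref{eq:w} follows from $h_i(\w)\geq h_i(\y)$.

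Since $2\mu_k\geq1\geq\mu_k^\alpha$ and $\w$ is non-increasing, \eqref{eq:down} and~\eqref{eq:w} give
\begin{align*}
\mu_k\dot w_i\leq-\mu_k^\alpha h_i(\w)^-\leq h_i(\mu_k\w)\leq F_i(\mu_k\w,\mu_k\w^i).
\end{align*}
By Proposition~\ref{prop:comp}, $\x\geq\mu_k\w\geq\mu_k\z$ on $[t_k-\tm,t_{k+1}]$. For $t$ in $[t_{k+1}-\tm,t_{k+1}]=[t_k+1,t_{k+1}]$, Lemma~\ref{lem:scalar} on $[t-1,t]$ and~\eqref{eq:down} now yield
\begin{align}
\begin{split}
x_i(t)&\geq\mu_kz_i+\kappa h_i(\mu_k\z)^+\\
&\geq\mu_k\bigl(z_i+2^{-\alpha}\kappa h_i(\z)^+\bigr).
\end{split}
\label{eq:xlow}
\end{align}

On $I_{k+1}$ we have $\y\leq\lambda\z$, where $\lambda=\min\{\Gamma,e^{\omega_{k+1}}\}$. Note that $\lambda-1\leq\lambda\log\lambda\leq\Gamma\omega_{k+1}$. Whenever $y_i\geq z_i$ on this interval, the reverse form of~\eqref{eq:onesided} gives
\begin{align*}
h_i(\y)&\leq h_i(\lambda\z)+L(\lambda z_i-y_i)\\
&\leq\Gamma^\alpha h_i(\z)^++L\Gamma\omega_{k+1}z_i.
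\end{align*}
Integrating $\dot y_i\leq\eps h_i(\y)^+$ and using~\eqref{eq:e2}, we obtain
\begin{align*}
\max_{I_{k+1}}y_i\leq(1+\eps\Delta L\Gamma\omega_{k+1})\bigl(z_i+2^{-\alpha}\kappa h_i(\z)^+\bigr).
\end{align*}
Together with~\eqref{eq:xlow}, this proves~\eqref{eq:ahead} for $k+1$.

Since $\x\leq\bb$ and $T$ was arbitrary, \eqref{eq:ahead} gives $\y\leq\gamma\bb$ on $[0,T^\star)$. In view of~\eqref{eq:reflow}, $\y$ cannot approach the boundary of the region $\p<\y<2\bb$ in finite time. Thus $T^\star=\infty$.

\textbf{Step iii) The bound for other delays.} Put $\bar\Delta=\bar\tau+1$ and $C_3=4C_2/\kappa$, and fix an integer $N>\max\{e^2C_3,2C_2L\}$. For a positive integer $S_0$, define $S_j=2^jS_0$, $\nu_0=1$ and
\begin{align*}
\nu_{j+1}=\nu_j+2^\alpha C_1d(S_j)(NS_j+1)\bar\Delta+1/S_j.
\end{align*}
As $d$ is non-increasing, $\sum_jS_jd(S_j)\leq2\int_{S_0/2}^\infty d(t)\,dt$. By~\eqref{eq:intd} and~\eqref{eq:reflow}, we can therefore choose $S_0$ so large that $\nu_j\leq\gamma$ for all $j$ and
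\begin{align}
4Re^{-NS}\bone\leq\y(2S)/S,\qquad S\geq S_0.
\label{eq:tiny}
\end{align}
Set $\bv=\y(S_0)>\p$, and let $\bu$ be as in the lemma. Put $a_0=0$ and $a_{j+1}=a_j+(NS_j+1)\bar\Delta$. We prove by induction that, as long as $\bu$ exists,
\begin{align}
\bu&\leq\nu_j\y(S_j)&&\text{on }[a_j-\bar\Delta,a_j],\label{eq:ind1}\\
\bu&\leq\nu_{j+1}\y(S_j)&&\text{on }[a_j,a_{j+1}].\label{eq:ind2}
\end{align}
The lemma follows from~\eqref{eq:ind2} and Step~ii).

Inequality~\eqref{eq:ind1} holds for $j=0$. Assume it for some $j$, and write $S=S_j$ and $k=NS$. For $t\leq a_{j+1}$, the function
\begin{align*}
\rho(t)=\nu_j+2^\alpha C_1d(S)(t-a_j)^+
\end{align*}
is non-decreasing with values in $[1,2]$. By~\eqref{eq:refprop}, on $(a_j,a_{j+1})$,
\begin{align*}
\h(\rho\y(S))\leq\rho^\alpha C_1d(S)\y(S)\leq\dot\rho\,\y(S).
\end{align*}
The delayed values of $\rho(t)\y(S)$ do not exceed its current value, so it is an upper solution. Therefore $\bu\leq\nu\y(S)$ on $[a_j,a_{j+1}]$, where $\nu=\rho(a_{j+1})=\nu_{j+1}-1/S$. This proves~\eqref{eq:ind2}.

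It remains to show that $\bu$ follows the decrease of $\y$ between the times $S$ and $2S$. For $l=0,\ldots,k$, let $\w_l$ be the maximum of $\bu$ over $[a_j+l\bar\Delta,a_{j+1}]$. Lemma~\ref{lem:scalar} gives $\w_l\leq\bm{P}(\w_{l-1})$ for $l\geq1$, where $\bm{P}(\z)=\z+\kappa\h(\z)$. Since $\kappa L\leq1$, the map $\bm{P}$ has Lipschitz constant $2$ on $\mathcal{B}$, and it is order-preserving there by~\eqref{eq:onesided}. For $t\in[S,2S]$, put
\begin{align*}
\eta_l(t)=\bigl\|(\w_l-\nu\y(t))^+\bigr\|.
\end{align*}
Then $\eta_l(S)=0$ and $\eta_0\leq4R$. Moreover, for $l\geq1$,
\begin{align*}
\w_l&\leq\bm{P}(\w_{l-1}\wedge\nu\y)+2\eta_{l-1}\bone\\
&\leq\nu\y+\kappa\h(\nu\y)+2\eta_{l-1}\bone.
\end{align*}
Whenever the $i$th component of $\w_l$ exceeds $\nu y_i$, it follows that
\begin{align*}
h_i(\y)^-\leq h_i(\nu\y)^-\leq2\eta_{l-1}/\kappa,
\end{align*}
and hence $\nu\dot y_i\geq-C_3\eta_{l-1}$ by~\eqref{eq:refprop}. Consequently, $\eta_l(t)\leq C_3\int_S^t\eta_{l-1}(s)\,ds$. Iterating, we find
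\begin{align*}
\eta_k(2S)\leq4R\frac{(C_3S)^k}{k!}\leq4R\Bigl(\frac{eC_3}{N}\Bigr)^{k}\leq4Re^{-NS}.
\end{align*}
By~\eqref{eq:tiny}, $\w_k\leq(\nu+1/S)\y(2S)$. This is~\eqref{eq:ind1} for $j+1$, and the induction is complete.

\subsection{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

Zero delays are bounded, so $(c)\Rightarrow(a)\Rightarrow(b)$.

$(b)\Rightarrow(c)$: Fix $\eps>0$ and a delay bound $\bar\tau$. Under the delays in (b), there is $\bc>\x^\star$ such that the solution with $\bphi\equiv\bc$ stays below $\bb=\x^\star+\frac{\eps}{2}\bone$. Choose $\gamma\in(1,2)$ and $\mu\in(0,1)$ with
\begin{align*}
\x^\star-\eps\bone\leq\mu\x^\star,\qquad\gamma^2\bb\leq\x^\star+\eps\bone.
\end{align*}
Let $\bv>\x^\star$ be given by Lemma~\ref{lem:transfer} with $\p=\x^\star$. The box $[\mu\x^\star,\bv]$ is a neighborhood of $\x^\star$ in $\R^n_+$.

Consider any delays bounded by $\bar\tau$ and any $\bphi$ with values in this box. The solution stays below $\gamma^2\bb$ by Lemma~\ref{lem:transfer}. It stays above $\mu\x^\star$ by~\eqref{eq:down} and Proposition~\ref{prop:comp}. Hence it remains within $\eps$ of $\x^\star$, and it converges by Theorem~\ref{thm:conv}.

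\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

By Theorems~\ref{thm:conv} and~\ref{thm:stab}, it suffices to treat boundedness. Assume that all solutions are bounded for one choice of bounded delays. Let $\x$ be any solution for another choice, bounded by $\bar\tau$.

Suppose that (H1) holds. Apply Lemma~\ref{lem:transfer} with $\p=\bnull$ and $\bc=\bone$ to obtain $\bv>\bnull$. Choose $\lambda\geq1$ with $\bphi\leq\lambda\bv$, and put $\sigma=\lambda^{1-\alpha}\geq1$ and $\bu(t)=\x(\sigma t)/\lambda$. With respect to the delays $\tau^i_j(\sigma t)/\sigma\leq\bar\tau$, we have
\begin{align*}
\dot u_i=\lambda^{-\alpha}F_i(\lambda\bu,\lambda\bu^i)\leq F_i(\bu,\bu^i).
\end{align*}
Thus $\bu$ is a lower solution with $\bu\leq\bv$ for $t\leq0$. By Lemma~\ref{lem:transfer}, it is bounded, and so is $\x$.

Suppose that (H2) holds. We claim that $\h(\bv)\leq\bnull$ for some $\bv>\bnull$. This is clear if $\E$ contains a positive vector. If $\E$ is bounded, choose $\bc>\bnull$ strictly above all equilibria. Under the first choice of delays, the solution with $\bphi\equiv\bc$ converges to an equilibrium by Theorem~\ref{thm:conv}. Lemma~\ref{lem:min} with $\p=\bnull$ then provides $\bv$. Now $\lambda\bv$ is an upper solution for all $\lambda\geq1$ and all delays. Taking $\lambda$ with $\bphi\leq\lambda\bv$ shows that $\x$ is bounded.

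\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

For $k\geq1$, choose $T_k\geq k+2$ with $\tau(T_k)\geq4^k$, and put $a_k=1/\log T_k\in(0,1)$. Define
\begin{align*}
\psi(r)=\sum_{k\geq1}2^{-k}a_kr^{a_k},\qquad0\leq r\leq1.
\end{align*}
This function is continuous and increasing, with $r\psi'(r)\leq\psi(r)\leq1$ for $r>0$ and $\int_0^1\psi(r)\,dr/r=1$. Let
\begin{align*}
\f(\x)=\begin{bmatrix}x_2\,\psi\bigl(\frac{x_2}{x_1+x_2}\bigr)\\-x_2-x_2^2\end{bmatrix},\qquad
\g(\x)=\begin{bmatrix}0\\x_2\end{bmatrix},
\end{align*}
with $\f(\bnull)=\bnull$. Writing $r=x_2/(x_1+x_2)$, the partial derivatives of $f_1$ in the open orthant are $-r^2\psi'(r)$ and $\psi(r)+r(1-r)\psi'(r)$. Both are bounded, and the second is non-negative. Hence $\f$ is locally Lipschitz and cooperative. The field $\g$ is order-preserving, and both fields are sub-homogeneous of degree one. The equilibria are the points with $x_2=0$.

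Without delay, $\dot x_2=-x_2^2$, so $x_2$ decreases to zero. For every $c>x_1(0)$, using $x_2$ as the variable of integration gives
\begin{align*}
x_1(0)\leq x_1(t)\leq c+\int_0^{x_2(0)}\psi\Bigl(\frac{s}{c+s}\Bigr)\frac{ds}{s}.
\end{align*}
The integral is finite, and for fixed $c$ it tends to zero with $x_2(0)$. Thus the non-decreasing function $x_1$ converges, and every equilibrium is stable.

Now introduce the delay, and let $x_2(0)>0$. Define $z$ by
\begin{align*}
\dot z=-\frac{z^2}{1+\tau(t)},\qquad z(0)=x_2(0).
\end{align*}
Then $z(t)\geq1/(t+1/z(0))$, and $z(t)\to0$ because $\tau(t)\leq t$. Since $\tau$ is non-decreasing, $z$ is convex. Therefore,
\begin{align*}
z(t-\tau(t))-z(t)-z(t)^2\geq-\tau(t)\dot z(t)-z(t)^2=\dot z(t).
\end{align*}
Proposition~\ref{prop:comp}, applied to the second equation with $a_0=0$, gives $x_2\geq z$.

Suppose that $x_1+x_2\leq R$ for all $t\geq0$. Then $\dot x_1\geq z\psi(z/R)$. Since $z\,dt=-(1+\tau)\,dz/z$,
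\begin{align*}
R&\geq\int_{T_k}^\infty z\,\psi(z/R)\,dt\geq4^k\int_0^{z(T_k)/R}\psi(r)\frac{dr}{r}\\
&\geq2^k\bigl(R\,(T_k+1/z(0))\bigr)^{-1/\log T_k}.
\end{align*}
The last factor tends to $1/e$ as $k\to\infty$, which is a contradiction.

\subsection{Proof of Theorem~\ref{thm:gas}}\label{app:gas}

Zero delays are fading. For the first assertion, it therefore suffices to show that global asymptotic stability for one choice of delays implies it for all fading delays. Let $\x^\star$ be the equilibrium. We draw two conclusions from the first choice of delays.

First, Lemma~\ref{lem:min} with $\p=\x^\star$ and large $T$ gives vectors $\bv>\x^\star$, arbitrarily close to $\x^\star$, with $\h(\bv)\leq\bnull$. The boxes $[\mu\x^\star,\bv]$ for $\mu\in(0,1)$, and $[\bnull,\lambda\bv]$ for $\lambda\geq1$, are invariant under all delays. Thus, for all delays, $\x^\star$ is stable and all solutions are bounded.

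Second, comparing a constant $\w\in\R^n_+$ with the solution that starts from it shows that
\begin{align}
\h(\w)\geq\bnull\Rightarrow\w\leq\x^\star,\qquad
\h(\w)\leq\bnull\Rightarrow\w\geq\x^\star.
\label{eq:order}
\end{align}

Now let $\x$ be a solution for fading delays, with lower and upper limits $\underline{\x}$ and $\overline{\x}$. Fix $\eps\in(0,1)$, put $\z=\overline{\x}+\eps\bone$, and choose $M\geq0$ such that $\x\leq\z$ on $[M,\infty)$. Let $\mathcal{S}$ be the set of $t$ for which $t-\tau^i_j(t)\leq M$ for some $i$ and $j$. By the reverse form of~\eqref{eq:onesided}, with $L$ independent of $\eps$,
\begin{align*}
\dot x_i\leq h_i(\z)-L(x_i-z_i)
\end{align*}
for almost every $t\geq M$ outside $\mathcal{S}$. On $\mathcal{S}$, the same holds with a constant $C$ added, because $\x$ is bounded. Hence, for $t\geq M$,
\begin{align*}
x_i(t+1)-z_i\leq\kappa h_i(\z)+C\,\bigl|\mathcal{S}\cap[t,t+1]\bigr|.
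\end{align*}
Taking the upper limit as $t\to\infty$, and then letting $\eps\downarrow0$, gives $\h(\overline{\x})\geq\bnull$. The same argument with $\z=(\underline{\x}-\eps\bone)^+$ and reversed inequalities gives $\h(\underline{\x})\leq\bnull$. By~\eqref{eq:order}, $\overline{\x}\leq\x^\star\leq\underline{\x}$, so $\x(t)\to\x^\star$.

For the second assertion, take $\varphi\equiv1$ in the scalar equation. For $M\geq0$, we have $x\geq e^{-2M}$ on $(-\infty,M]$. Variation of constants then gives
\begin{align*}
x(t+1)\geq e^{-2M-2}\,\bigl|\{s\in[t,t+1]:s-\tau(s)\leq M\}\bigr|.
\end{align*}
Thus $x(t)\to0$ is possible only if $\tau$ is fading.

\end{document}
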